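# Stand-Alone Coresets for Parameterized Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth convex problems over the unit simplex whose objective depends on a parameter. We ask how many coordinates must be kept so that, at every parameter value, solving the problem on these coordinates alone gives duality gap at most ε in the full problem. The worst-case answer is $\Theta(\varepsilon^{-9/5})$, and $\Theta(\varepsilon^{-(m+2)^2/(m+4)})$ for $m$ parameters. If the kept coordinates only have to support some solution of gap at most ε, the answer for one parameter is $\Theta(\varepsilon^{-3/2})$. Both upper bounds improve on the known $O(\varepsilon^{-2})$ coresets for regularization paths of support vector machines and for minimum enclosing balls of moving points.

## 1 Introduction

We study coresets that are valid along a whole solution path. Giesen, Jaggi and Laue [11] construct such coresets of size $O(\varepsilon^{-2})$ by cutting the path into $O(1/\varepsilon)$ intervals and collecting $O(1/\varepsilon)$ coordinates for each. At every parameter value their coreset supports *some* solution with a small duality gap. However, the gap depends on all the data. A user who has discarded the other points will instead solve the problem on the coreset, and the solution found in this way need not pass the same test. We call a coreset *stand-alone* if it always does.

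For a single optimization problem the two requirements lead to the same size $\Theta(1/\varepsilon)$. We show that along a path they do not, and we determine both sizes. The results have the following properties:

(1) *Generality.* We only need convexity in the variables, and smoothness in the variables and in the parameters.

(2) *Efficiency.* For one parameter, stand-alone coresets of size $O(\varepsilon^{-9/5})$ and ordinary coresets of size $O(\varepsilon^{-3/2})$ always exist.

(3) *Optimality.* Neither exponent can be improved.

We comment on these points in turn.

*Generality:* The bounds are independent of the number of data points and of their dimension. For a support vector machine we obtain one subset of the data on which one can train, for any regularization parameter above a fixed threshold, and get a nearly optimal margin on all the data. For moving points we obtain one subset whose own minimum enclosing ball, slightly enlarged, contains all points at all times.

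*Efficiency:* Stand-alone coresets cannot simply be collected interval by interval, because a coordinate added for one interval moves the restricted optimum on the others. We repair violations greedily and control the side effects with a single potential for the whole path.

*Optimality:* These side effects are unavoidable. In our lower bound, each coordinate repairs a violation on one very short interval and slightly disturbs the solution on another, longer one. A random tournament ensures that no small set repairs all the violations that it causes. The instance is a weighted sum of two smooth convex functions. It is not quadratic, and for quadratic objectives we only place the stand-alone exponent between $3/2$ and $9/5$.

**Related Work** For a single problem, the stand-alone requirement goes back to the first coresets for enclosing balls [4, 3], and Clarkson [8] treats general smooth objectives; see [14] for lower bounds. From these works we borrow the idea of first reducing the error in the objective value and then counting steps with a large gap.

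The closest earlier work is [11]. For polynomially moving points, Agarwal, Har-Peled and Yu [2] give dimension-independent coresets of size $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, as quoted in [11], while the bounds of [1] are exponential in the dimension. Giesen, Müller, Laue and Swiercy [12] approximate the optimal *value* along a path by $O(\varepsilon^{-1/2})$ solutions; see [6] for several parameters. Our Lemma 3 is a version of that result, proved by the method of Dudley [9] and of Bronshteyn and Ivanov [7]. The tournaments that we use are a bipartite variant of those of Erdős [10]. We know of no earlier tight bound for stand-alone coresets along a path.

## 2 Clarkson's Framework

Let $S_n\subset\mathbb R^n$ be the unit simplex. For nonempty $C\subseteq[n]$, let $S_C$ be the face of vectors supported on $C$. Let $f$ be convex and continuously differentiable on a neighborhood of $S_n$. The duality gap of $x\in S_n$ for the problem of minimizing $f$ over $S_n$ is

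$$g(x):=x^T\nabla f(x)-\min_{i\in[n]}(\nabla f(x))_i\ \ge\ f(x)-\min_{S_n}f .$$

We assume that

$$f(x')\le f(x)+\nabla f(x)^T(x'-x)+L\|x'-x\|_1^2\qquad\text{for all }x,x'\in S_n. \tag{1}$$

This bounds Clarkson's curvature constant by $4L$. We use two standard facts.

**Sparsity** [8, 14]. For every integer $k\ge1$, some $x\in S_n$ with at most $k$ non-zero entries has $f(x)\le\min_{S_n}f+16L/k$.

**Progress.** Let $L=1$ and $0<\varepsilon\le1$. If $g(x)\ge\varepsilon$ and $i$ minimizes $(\nabla f(x))_i$, then (1) with step length $\lambda=\varepsilon/8$ gives

$$f((1-\lambda)x+\lambda e_i)\le f(x)-\lambda\varepsilon+4\lambda^2=f(x)-\varepsilon^2/16. \tag{2}$$

We work with the additive criterion $g(x)\le\varepsilon$. The relative criterion $g(x)\le\varepsilon f(x)$ of [11] is equivalent to it up to constants when $f$ lies between two positive constants. The applications are stated for the relative criterion.

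## 3 Coresets for Parameterized Functions

Fix $m\ge1$ and let $T:=[-1,1]^m$. Constants in asymptotic notation may depend on $m$, and $\|\cdot\|$ denotes the Euclidean norm. We consider the problems

$$\begin{array}{ll}\min_x & f_t(x)\\ \text{s.t.} & x\in S_n\end{array} \tag{3}$$

for $t\in T$, with each $f_t$ as in Section 2. We write $g_t$ for the gap of $f_t$ and put $V_C(t):=\min_{S_C}f_t$. The gap always refers to all $n$ coordinates.

**Definition 1** *The family $(f_t)$ is* $L$-regular *if every $f_t$ satisfies (1) and, for every $x\in S_n$, the function $t\mapsto f_t(x)$ has an $L$-Lipschitz gradient of norm at most $L$.*

**Definition 2** *A nonempty set $C\subseteq[n]$ is*

*(i) a* value ε-coreset *if $V_C(t)\le V_{[n]}(t)+\varepsilon$ for every $t\in T$;*

*(ii) an* ε-coreset *if, for every $t\in T$, some $x\in S_C$ has $g_t(x)\le\varepsilon$;*

*(iii) a* stand-alone ε-coreset *if, for every $t\in T$, every minimizer $x$ of $f_t$ over $S_C$ has $g_t(x)\le\varepsilon$.*

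Notion (ii) is that of [11], and (iii) ⇒ (ii) ⇒ (i). Properties (i) and (ii) pass to supersets. After dividing $f_t$ and $\varepsilon$ by $L$, we may assume $L=1$ in all upper bound proofs, and we do so in Lemmas 3 to 5.

**Lemma 3** *Let $X\subseteq S_n$ be nonempty and compact, let $U(t):=\min_Xf_t$, and let $0<\eta\le1$. Then there is a set $X'\subseteq X$ of size $O(\eta^{-m/2})$ with $\min_{X'}f_t\le U(t)+\eta$ for all $t\in T$.*

*Proof:* For each $t$ choose a minimizer $x_t\in X$. Let $a_t$ be the gradient of $t'\mapsto f_{t'}(x_t)$ at $t$, and put $s_t:=2t-a_t\in[-3,3]^m$. With $d:=t'-t$, regularity gives

$$f_{t'}(x_t)\le U(t)+a_t^Td+\tfrac12\|d\|^2,\qquad U(t)\le f_t(x_{t'})\le U(t')-a_{t'}^Td+\tfrac12\|d\|^2 .$$

Adding these and using $v^Td\le\frac14\|v+d\|^2$, we get

$$f_{t'}(x_t)-U(t')\le(a_t-a_{t'}+d)^Td\le\tfrac14\|s_{t'}-s_t\|^2 .$$

Cut $[-3,3]^m$ into $O(\eta^{-m/2})$ boxes of diameter at most $2\sqrt\eta$. For each box that contains some $s_t$, put one such $x_t$ into $X'$. □

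**Lemma 4** *Let $C\subseteq[n]$, possibly empty, let $w>0$ and let $0<\eta\le1$. Suppose that every $f_t$ has a minimizer over $S_n$ whose entries outside $C$ sum to at most $w$. Then $C$ can be extended to a value η-coreset by adding $O(\eta^{-m/2}(1+w^2/\eta))$ coordinates.*

*Proof:* Let $k:=\lceil32w^2/\eta\rceil$, and let $X$ be the compact set of points of $S_n$ with at most $k$ non-zero entries outside $C$. Fix $t$. If the given minimizer is not in $X$, write it as $x^C+w'y$, where $x^C$ is its part on $C$, $0<w'\le w$, and $y\in S_{[n]\setminus C}$. The function $y\mapsto f_t(x^C+w'y)$ satisfies (1) with constant $w^2$. By sparsity, $\min_Xf_t\le V_{[n]}(t)+\eta/2$ in either case. Now apply Lemma 3 with $\eta/2$, and add the supports of the points of $X'$ to $C$. □

The next lemma turns progress at one parameter value into progress for the whole family. The integral of $V_C$ is not suitable for this, because an improvement at a kink of $V_C$ can be very narrow. We integrate a Legendre transform instead:

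$$\widehat V_C(s):=\max_{t\in T}\big(V_C(t)-\|t\|^2+s^Tt\big),\qquad \Phi(C):=\int_{[-4,4]^m}\widehat V_C(s)\,ds .$$

Adding coordinates does not increase $\widehat V_C$ or $\Phi(C)$, and a value η-coreset satisfies

$$\Phi(C)-\Phi([n])\le8^m\eta. \tag{4}$$

**Lemma 5** *Let $C\subseteq C'$ and $0<\Delta\le1$. If $V_C(t_0)-V_{C'}(t_0)\ge\Delta$ for some $t_0\in T$, then $\Phi(C)-\Phi(C')=\Omega(\Delta^{1+m/2})$.*

*Proof:* Let $x$ minimize $f_{t_0}$ over $S_{C'}$, let $a$ be the gradient of $t\mapsto f_t(x)$ at $t_0$, and put $s_0:=2t_0-a\in[-3,3]^m$. For $t=t_0+d\in T$ we have $V_{C'}(t)\le V_{C'}(t_0)+a^Td+\frac12\|d\|^2$, and hence

$$V_{C'}(t)-\|t\|^2+s^Tt\le V_{C'}(t_0)-\|t_0\|^2+s^Tt_0+(s-s_0)^Td-\tfrac12\|d\|^2 .$$

The last two terms sum to at most $\frac12\|s-s_0\|^2$. On the other hand, $\widehat V_C(s)\ge V_C(t_0)-\|t_0\|^2+s^Tt_0$. Thus

$$\widehat V_C(s)-\widehat V_{C'}(s)\ge\Delta-\tfrac12\|s-s_0\|^2 .$$

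The left side is non-negative everywhere. It is at least $\Delta/2$ on the ball of radius $\sqrt\Delta$ around $s_0$, which lies in $[-4,4]^m$. □

This suggests Algorithm 1, stated for $L=1$. Its first line approximates the optimal value to an accuracy much finer than ε, which limits the number of repairs afterwards.

**Algorithm 1** StandAloneCoreset$(\varepsilon)$

1. let $C$ be a value η-coreset from Lemma 4, for $\eta:=\varepsilon^{(2m+4)/(m+4)}$
2. **while** some $t\in T$ and some minimizer $x$ of $f_t$ over $S_C$ have $g_t(x)>\varepsilon$ **do**
3. &emsp;add to $C$ an index $i$ that minimizes $(\nabla f_t(x))_i$
4. **return** $C$

From now on let

$$\alpha:=\frac{(m+2)^2}{m+4},\qquad\text{so that }\alpha=\tfrac95\text{ for }m=1 .$$

**Theorem 6** *For $0<\varepsilon\le L$, every $L$-regular family has a stand-alone ε-coreset of size $O((L/\varepsilon)^\alpha)$. Any $J$ such families on the same coordinates have a common one of size $O(J(L/\varepsilon)^\alpha)$.*

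*Proof:* Let $L=1$. By Lemma 4 with $C=\emptyset$ and $w=1$, line 1 selects $O(\eta^{-(m+2)/2})$ coordinates. By (2), each execution of line 3 lowers $V_C(t)$ by at least $\varepsilon^2/16$. By Lemma 5 it therefore lowers $\Phi(C)$ by $\Omega(\varepsilon^{m+2})$. In view of (4), the loop ends after $O(\eta/\varepsilon^{m+2})$ steps, and then $C$ is stand-alone. For our choice of η, both counts are $O(\varepsilon^{-\alpha})$.

For $J$ families, start from the union of their value coresets, repair violations in any of them, and use the sum of their potentials. □

### 3.1 Lower Bound

The exponent α arose from balancing two estimates. We now show that it is the true exponent.

**Theorem 7** *There is a constant $L=L(m)$ such that, for every sufficiently small $\varepsilon>0$, some $L$-regular family that is affine in $t$ has only stand-alone ε-coresets of size $\Omega(\varepsilon^{-\alpha})$.*

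We first describe the idea for $m=1$, ignoring constants. Every coordinate has a *home* interval of length $h$ on which, if it is kept, it receives the small weight $h^2$. Far from its home it has a *slot* of length ε, on which omitting it can cause a gap larger than ε. This effect is switched off by $\varepsilon^2/h^4$ kept coordinates that are at home there and that beat it in a tournament. Among the kept coordinates too many switch each other off to serve all $h/\varepsilon$ slots of an interval, provided that $h/\varepsilon>\varepsilon^2/h^4$. So we can take $h=\varepsilon^{3/5}$. The argument works until the weights fill the simplex, which takes $h^{-2}$ coordinates for each of the $1/h$ home intervals, or $\varepsilon^{-9/5}$ in total.

**Constants.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For a vector $v$ of any dimension let $b_r(v):=\varphi(\|v\|^2/r^2)$. For $\|v\|\le r/2$ this function equals $1$, for $\|v\|\ge r$ it equals $0$, and in both cases all its derivatives vanish. There is an absolute constant $A\ge1$ with

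$$\|\nabla b_r\|\le A/r,\qquad\|\nabla^2b_r\|\le A/r^2 ,$$

where the second norm is the operator norm. Put $\theta:=1/(8A)$, $\Lambda:=28A$, $M:=4m\Lambda$, and

$$\delta:=\frac{2\varepsilon}{\theta},\qquad h:=2\delta^{\frac{m+2}{m+4}},\qquad \mu:=\frac{\delta^2}{h^4},\qquad k:=\Big\lfloor\frac1{2\Lambda h^2}\Big\rfloor .$$

We take ε so small that $h\le1/8$. Then also $\delta\le h/2$.

Let $G$ be a maximal set of points with pairwise distances at least $2h$ in the ball of radius $1/8$ around $0\in\mathbb R^m$. Let Σ be a maximal set of points with pairwise distances at least δ in the ball of radius $h/2$ around $0$. We call the elements of Σ slots. Comparing volumes gives

$$|G|\ge(16h)^{-m},\qquad|\Sigma|\ge\Big(\frac h{2\delta}\Big)^m=16\mu. \tag{5}$$

Finally, let $c_0:=e_1/2$ and $c_1:=-e_1/2$, and let $T_j\subset T$ be the closed ball of radius $1/4$ around $c_j$.

**The tournament.** Take two disjoint copies of $\Sigma\times[N]$, called sides $0$ and $1$. The first component of an element is its slot. For every pair of elements from different sides, decide by a fair coin which one *beats* the other. We need the following property:

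(∗) For every set of at most $k$ elements of one side and every slot σ, some element of the other side with slot σ beats all of them.

As in [10], the probability that (∗) fails is at most $2|\Sigma|(|\Sigma|N+1)^k(1-2^{-k})^N$, which is below $1$ for large $N$. We fix an outcome that satisfies (∗).

**The objective.** For every $a\in G$ take a copy of this tournament, called block $a$. The elements of all blocks are the *ordinary* coordinates. No element beats an element of another block. In addition there are $2m$ *clock* coordinates $l^+$ and $l^-$ for $l\in[m]$.

We introduce auxiliary variables $z=(\tau,u,y)$, where $\tau\in\mathbb R^m$, $u\in\mathbb R$, and $y$ has one entry for each ordinary coordinate. For the clock coordinates let $\psi_{l^\pm}(z):=\pm M\tau_l$. For an ordinary coordinate $q$ with block $a$, side $j$ and slot σ let

$$\begin{aligned}
w_q(z)&:=b_\delta\big(\tau-c_{1-j}-a-\sigma,\ u,\ (y_p)_{p\text{ beats }q}\big),\\
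\psi_q(z)&:=y_q-h^2\,b_h(\tau-c_j-a)+u\,b_{1/2}(\tau-c_{1-j})-\theta\delta\,w_q(z).
\end{aligned} \tag{6}$$

The three arguments of $b_\delta$ are concatenated into one vector. If this vector has norm less than δ, then $|u|<\delta$ and $\tau\in T_{1-j}$, because $\frac18+\frac h2+\delta\le\frac14$. Now define

$$\Psi(x,z):=\sum_ix_i\psi_i(z)-\frac\Lambda2\|z\|^2,\qquad F(x):=\max_z\Psi(x,z),$$

$$f_t(x):=F(x)-M\sum_{l=1}^mt_l\,(x_{l^+}-x_{l^-}). \tag{7}$$

Since $|\psi_i(z)|=O(1+\|z\|)$, the maximum exists, and $F=O(1)$ on $S_n$. Also $F(x)\ge\Psi(x,0)\ge-1$ on $S_n$. As a maximum of affine functions, $F$ is convex.

Smoothness is less obvious, since the last term of $\psi_q$ has second derivatives of order $1/\delta$. The variable $u$ is there to control this term.

**Lemma 8** *For every $x\in S_n$, the function $\Psi(x,\cdot)$ has exactly one critical point $z(x)$, and its $u$-component satisfies $|u|\le1$. The function $F$ is smooth near $S_n$, with $(\nabla F(x))_i=\psi_i(z(x))$. The family (7) is $(M^2/\Lambda)$-regular.*

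*Proof:* Let $z$ be a critical point. Let $W$ be the set of ordinary $q$ for which the argument of $b_\delta$ in (6) has norm less than δ, and put $\nu:=\sum_{q\in W}x_q$. Stationarity in $u$ reads

$$\Lambda u=\sum_qx_q\,\partial_u\psi_q(z).$$

We have $\|\theta\delta\nabla w_q\|\le1/8$. For $q\in W$ the factor $b_{1/2}(\tau-c_{1-j})$ equals $1$, so $\partial_u\psi_q\in[\frac78,\frac98]$. For $q\notin W$ the derivatives of $w_q$ vanish, so $\partial_u\psi_q\in[0,1]$. Hence $|u|\le1$ and $\frac78\nu\le\Lambda u$. If $W\ne\emptyset$ then $|u|<\delta$. So in all cases $\nu\le2\Lambda\delta$.

At $z$, the four terms of $\psi_q$ have Hessians of norm at most $0$, $A$, $6A$ and $\theta A/\delta$, and the last one is zero unless $q\in W$. Therefore

$$\Big\|\sum_ix_i\nabla^2\psi_i(z)\Big\|\le7A+2\Lambda\delta\cdot\frac{\theta A}\delta=\frac\Lambda2 .$$

So $\nabla_z^2\Psi\preceq-\frac\Lambda2I$ at every critical point, and every critical point is a non-degenerate local maximum.

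The superlevel sets of $\Psi(x,\cdot)$ are compact and its critical points are isolated. Thus every trajectory of the gradient ascent flow converges to a critical point. The basins of attraction of non-degenerate local maxima are open and disjoint, and here they cover a connected space. So there is only one critical point, and it is the global maximizer.

By the implicit function theorem, and because maximizers stay bounded locally in $x$, the maximizer is unique and smooth in $x$ on a neighborhood of $S_n$. Differentiating gives $\partial_iF=\psi_i(z(x))$ and

$$\partial_i\partial_{i'}F=\nabla\psi_i^T\,(-\nabla_z^2\Psi)^{-1}\,\nabla\psi_{i'} .$$

Since $|u|\le1$, we have $\|\nabla\psi_i(z(x))\|\le M$ for all $i$. So all entries of $\nabla^2F$ on $S_n$ are at most $2M^2/\Lambda$ in absolute value, which gives (1) with $L=M^2/\Lambda$. Finally, $f_t(x)$ is affine in $t$, with gradient of norm at most $M\le L$. □

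**Lemma 9** *Every ε-coreset of the family (7) contains all clock coordinates.*

*Proof:* Suppose that $l^+\notin C$. Let $t:=e_l/2$, let $x\in S_C$ be arbitrary, and put $z:=z(x)$. Stationarity in $\tau_l$ gives

$$\Lambda\tau_l=-Mx_{l^-}+\sum_qx_q\,\partial_{\tau_l}\psi_q(z)\le Ah+2A+\tfrac18\le\Lambda/7 .$$

Hence $(\nabla f_t(x))_{l^+}=M(\tau_l-\frac12)\le-M/3$. On the other hand,

$$x^T\nabla f_t(x)=F(x)+\tfrac\Lambda2\|z\|^2+\tfrac M2x_{l^-}\ge-1 .$$

So $g_t(x)\ge M/3-1>\varepsilon$. The case $l^-\notin C$ is symmetric, with $t=-e_l/2$. □

**Lemma 10** *Suppose that $C$ contains all clock coordinates and at most $k$ coordinates of some block $a$. Then there are $t\in T$ and a minimizer $x$ of $f_t$ over $S_C$ with $g_t(x)\ge2\varepsilon$.*

*Proof:* Let $C_0$ and $C_1$ be the parts of $C$ on the two sides of block $a$. Call $q\in C_j$ *exposed* if fewer than μ elements of $C_{1-j}$ beat it, and let $E_j$ be the set of exposed elements of $C_j$. Every pair in $E_0\times E_1$ has a loser, so

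$$|E_0|\,|E_1|\le\mu\,(|E_0|+|E_1|).$$

Hence one of the two sets, say $E_{1-j}$, has at most $2\mu$ elements. By (5), some slot σ belongs to no element of $E_{1-j}$. Put

$$t:=c_j+a+\sigma\in T_j,\qquad z:=(t,\ 0,\ h^2\mathbf 1_{C_j}).$$

We construct $x\in S_C$ with $z(x)=z$. Let $x_q:=\Lambda h^2$ for $q\in C_j$, and $x_q:=0$ for all other ordinary coordinates. These weights sum to at most $1/2$. Choose non-negative clock weights with $x_{l^+}-x_{l^-}=t_l/(4m)$. This needs total weight at most $1/4$, and the remaining weight is split equally between $1^+$ and $1^-$.

For $q\in C_j$, the function $b_h$ in (6) equals $1$ with zero gradient at $z$, because $\|\sigma\|\le h/2$. The last two terms of $\psi_q$ vanish near $z$, because $t\in T_j$. So $\psi_q(z)=0$, and $\nabla\psi_q(z)$ is the unit vector of the variable $y_q$. It follows that $\sum_ix_i\nabla\psi_i(z)=\Lambda z$, and Lemma 8 gives $z(x)=z$.

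Next we show that $(\nabla f_t(x))_i=0$ for all $i\in C$. For clock coordinates this entry is $\pm M(\tau_l-t_l)=0$, and for $q\in C_j$ it is $\psi_q(z)=0$. Let $q$ be any other ordinary coordinate in $C$.

- The first and third terms of $\psi_q(z)$ vanish, because $y_q=u=0$.
- The second term vanishes. Indeed, $q$ is on side $1-j$, or it is in a block $a'\ne a$, where $\|t-c_j-a'\|\ge2h-h/2$.
- For the last term, suppose that $w_q(z)\ne0$. Then $q$ is on side $1-j$, and its block $a'$ and slot $\sigma'$ satisfy $\|a+\sigma-a'-\sigma'\|<\delta$. This forces $a'=a$ and $\sigma'=\sigma$. So $q\in C_{1-j}$, and $q$ is not exposed. But then $\sum_{p\text{ beats }q}y_p^2\ge\mu h^4=\delta^2$, a contradiction.

By convexity, $x$ minimizes $f_t$ over $S_C$. Moreover, $x^T\nabla f_t(x)=0$.

By (∗), some coordinate $q^*$ with block $a$, side $1-j$ and slot σ beats all of $C_j$. For it, the argument of $b_\delta$ in (6) is zero, and the first three terms of $\psi_{q^*}(z)$ vanish. So $(\nabla f_t(x))_{q^*}=-\theta\delta=-2\varepsilon$, and $g_t(x)\ge2\varepsilon$. □

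*Proof of Theorem 7:* The family (7) is $L$-regular by Lemma 8, with $L$ depending only on $m$. By Lemmas 9 and 10, a stand-alone ε-coreset has at least $k+1$ coordinates in every block. By (5), its size is at least $(k+1)|G|=\Omega(h^{-m-2})=\Omega(\varepsilon^{-\alpha})$. □

The bound does not rely on a bad choice among several minimizers. If $x'$ is another minimizer over $S_C$ in Lemma 10, then $f_t(x')=f_t(x)+\nabla f_t(x)^T(x'-x)$. This says that $F(x')=\Psi(x',z)$. So $z(x')=z$, and $x'$ has the same gradient and the same gap as $x$.

The bound also holds for the relative criterion, since adding a constant makes $1\le f_t=O(1)$ on $S_n$. For $m=1$ and $t<1$, the function $f_t$ is a positive multiple of $f_{-1}+\lambda f_1$ with $\lambda=\frac{1+t}{1-t}$. So $\Omega(\varepsilon^{-9/5})$ coordinates are needed already for the weighted sums of two convex functions studied in [11, Section 3.2].

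### 3.2 Ordinary Coresets

Smaller sets suffice if we may choose the solution on the coreset freely. We select coordinates in rounds and charge a linear penalty for those selected late. The penalty keeps their total weight small, which makes Lemma 4 cheap.

**Theorem 11** *For $m=1$ and $0<\varepsilon\le L$, every $L$-regular family has an ε-coreset of size $O((L/\varepsilon)^{3/2})$.*

*Proof:* Let $L=1$, $\eta_r:=4^{-r}\varepsilon$ and $\delta_r:=2^{-r/4}\varepsilon/16$ for $r\ge0$. Then $\sum_r\delta_r\le\varepsilon/2$. We construct sets $C_r$ and vectors $\pi_r\in[0,\varepsilon/2]^n$ such that $C_r$ is a value $\eta_r$-coreset of the $1$-regular family

$$f^r_t(x):=f_t(x)+\pi_r^Tx .$$

Start with $\pi_0:=0$ and a set $C_0$ of size $O(\varepsilon^{-3/2})$ from Lemma 4.

Obtain $\pi_{r+1}$ from $\pi_r$ by adding $\delta_r$ to all entries outside $C_r$. Let $x$ minimize $f_t^{r+1}$ over $S_n$, and let $w$ be its weight outside $C_r$. Since $f^{r+1}_t=f^r_t$ on $S_{C_r}$,

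$$\min_{S_n}f^r_t+\delta_rw\ \le\ f^{r+1}_t(x)\ \le\ \min_{S_{C_r}}f^r_t\ \le\ \min_{S_n}f^r_t+\eta_r .$$

So $w\le\eta_r/\delta_r$, and Lemma 4 yields $C_{r+1}\supseteq C_r$ with

$$|C_{r+1}\setminus C_r|=O\big(\eta_r^{-1/2}(1+\eta_r/\delta_r^2)\big)=O\big(2^r\varepsilon^{-1/2}+2^{-r/2}\varepsilon^{-3/2}\big).$$

Stop at the first $r$ with $\eta_r<\varepsilon^2/64$. Then $2^r=O(\varepsilon^{-1/2})$, and summing gives $|C_r|=O(\varepsilon^{-3/2})$. By (2), a minimizer of $f^r_t$ over $S_{C_r}$ has gap less than $\varepsilon/2$ for $f^r_t$. Removing the penalty changes the gap by at most $\varepsilon/2$. □

The matching lower bound is Theorem 14 below.

## 4 Applications

We now apply the upper bounds to the problems of [11]. In this section $0<\varepsilon\le1$, and coresets refer to the relative criterion $g_t(x)\le\varepsilon f_t(x)$, which is unaffected by positive scaling of $f_t$.

### 4.1 Polytope Distance, Support Vector Machines and Kernel Learning

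Let $K^{(1)}$ and $K^{(2)}$ be positive semi-definite, and consider for $\lambda\ge0$ the problem

$$\begin{array}{ll}\min_x & x^T(K^{(1)}+\lambda K^{(2)})x\\ \text{s.t.} & x\in S_n .\end{array} \tag{8}$$

As in [11], put $\rho_{(K)}:=\min_{S_n}x^TKx$ and $R_{(K)}:=\max_iK_{ii}$. Assume that $\rho_{(K)}>0$ for both matrices, and let κ be the larger of their two ratios $R_{(K)}/\rho_{(K)}$.

**Corollary 12** *Problem 8 has a stand-alone ε-coreset of size $O((\kappa/\varepsilon)^{9/5})$ and an ε-coreset of size $O((\kappa/\varepsilon)^{3/2})$, both valid for all $\lambda\ge0$.*

*Proof:* Scale both matrices so that $\rho_{(K)}=1$, which only reparameterizes the path. All their entries are then at most κ in absolute value. The family

$$f_t(x):=\tfrac12\,x^T\big((1-t)K^{(1)}+(1+t)K^{(2)}\big)x$$

is κ-regular, is at least $1$ on $S_n$, and contains a positive multiple of every objective in (8). Apply Theorems 6 and 11. □

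Learning a combination of two kernels is an instance of (8), see [11, Section 4.3]. The $\ell_2$-loss support vector machine minimizes $x^T(K+\frac1cI)x$ over $S_n$. Its regularization path for $c\ge c_{\min}$ is covered by taking $K^{(1)}=K+I/c_{\min}$ and $K^{(2)}=K$. For fixed $c_{\min}$, $R_{(K)}$ and $\rho_{(K)}>0$, both bounds improve on the $O(\varepsilon^{-2})$ of [11].

The stand-alone guarantee has a direct meaning here. For the current matrix $\tilde K$, relative gap at most ε says that $\min_i(\tilde Kx)_i\ge(1-\frac\varepsilon2)\,x^T\tilde Kx$. So training on the coreset alone achieves a $(1-\frac\varepsilon2)$-fraction of the optimal margin on all points, in the feature space of $\tilde K$.

### 4.2 Minimum Enclosing Ball of Moving Points

For a configuration $P=(p_1,\dots,p_n)$ of points in $\mathbb R^d$, let $r(P)$ be the radius of its minimum enclosing ball. Then $r(P)^2$ is the maximum over $S_n$ of

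$$f_P(x):=\sum_ix_i\|p_i\|^2-\|Px\|^2 ,$$

and $Px$ is the center of the ball for any maximizer $x$. The gap of this maximization problem is $\max_i\|p_i-Px\|^2-f_P(x)$. So $C$ is a stand-alone ε-coreset exactly if the minimum enclosing ball of the points in $C$, enlarged by the factor $\sqrt{1+\varepsilon}$, always contains all points.

We need the following case of the Yomdin–Gromov lemma [13, 5]. A semialgebraic set $\Gamma\subseteq[-1,1]^D$ of dimension at most one is the union of the images of $J$ twice continuously differentiable maps $(-1,1)\to\Gamma$ whose first two derivatives are bounded by $1$. Here $J$ depends only on $D$ and on the number and degrees of the polynomials that describe Γ.

**Theorem 13** *Let the points move along polynomial trajectories of degree at most $k$. Then there are a stand-alone ε-coreset of size $O_k(\varepsilon^{-9/5})$ and an ε-coreset of size $O_k(\varepsilon^{-3/2})$, both valid at all times. The constants depend only on $k$.*

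*Proof:* On $S_n$, the objective and the gap are invariant under translating $P$, and both scale quadratically with $P$. The radius $r$ is a norm on configurations modulo translations. In this quotient, the configurations $P(\lambda)$ at the times $\lambda\in\mathbb R$ span a space of dimension $D\le k+1$. Times at which all points coincide are trivial, so assume $D\ge1$.

Choose vectors $Q_1,\dots,Q_D$ of norm $1$ in this space with maximal absolute determinant (an Auerbach basis). By Cramer's rule,

$$r\Big(\sum_ja_jQ_j\Big)\ge\|a\|_\infty\qquad\text{for all }a\in\mathbb R^D .$$

Represent each $Q_j$ by a configuration inside the unit ball. The coordinate vector $a(\lambda)$ of $P(\lambda)$ is a polynomial of degree at most $k$. Hence

$$\Gamma:=\{a(\lambda)/\|a(\lambda)\|_\infty:\ a(\lambda)\ne0\}$$

is semialgebraic, of dimension at most one, with a description bounded in terms of $k$. Cover it by $J=O_k(1)$ curves γ as above. They extend to $[-1,1]$ with bounded Lipschitz derivative and $\|\gamma(t)\|_\infty=1$. For linear motion one can simply use the boundary of the square.

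For each γ let $P_\gamma(t):=\sum_j\gamma_j(t)Q_j$. The family $-f_{P_\gamma(t)}$ is $O_k(1)$-regular, and $r(P_\gamma(t))\ge1$. So a solution with additive gap at most $\varepsilon/2$ has $f_{P_\gamma(t)}(x)\ge1/2$, and thus relative gap at most ε. Apply Theorem 6 to the $J$ families together. For the second claim, take the union of their coresets from Theorem 11. □

For linear motion this improves the bound $O(\varepsilon^{-2})$ of [11, Corollary 12]. For higher degrees it replaces the exponential bound of [2] by a polynomial one. The second exponent is optimal.

**Theorem 14** *For every sufficiently small $\varepsilon>0$ there are linearly moving points for which every ε-coreset valid at all times $t\in[0,1]$ has size $\Omega(\varepsilon^{-3/2})$.*

*Proof:* Take the $\Omega(\varepsilon^{-1/2})$ angles $\beta_j:=3j\sqrt\varepsilon$ that lie in $[0,\pi/4]$. Group $j$ consists of the $\lceil1/\varepsilon\rceil$ points $(\cos\beta_j+t\sin\beta_j)\,e_{j,i}$, where all $e_{j,i}$ are orthonormal. Consider the time $t=\tan\beta_l$ and scale the configuration by $\cos\beta_l$. The points become $\cos(\beta_j-\beta_l)\,e_{j,i}$. Uniform weights on group $l$ show that the optimal value is at least $1-\varepsilon$.

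Suppose that $C$ has at most $s:=\lfloor1/(3\varepsilon)\rfloor$ points in group $l$. Extend them to $s$ points of that group, and consider the centroid of these. Its squared distance to each of them is $1-1/s\le1-3\varepsilon$. For small ε, its squared distance to any point of another group is at most $\cos^2(3\sqrt\varepsilon)+1/s\le1-3\varepsilon$. So every $x\in S_C$ has value at most $1-3\varepsilon$. A relative gap of at most ε would bound the optimum by $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, which is impossible. Hence $C$ has more than $s$ points in every group. □

The negated objectives of this example form an $O(1)$-regular family, and the loss in value is at least $2\varepsilon$. So Theorem 11 is tight as well.

## 5 Conclusion

We have determined how much data must be kept to solve a smooth convex problem over the simplex along its entire solution path. With one parameter, $\Theta(\varepsilon^{-3/2})$ coordinates are needed to support solutions of duality gap ε, and $\Theta(\varepsilon^{-9/5})$ are needed if these solutions are to be found by optimizing over the kept coordinates. Our lower bound for the second quantity uses a non-quadratic objective and exponentially many coordinates. It remains open whether the exponent $9/5$ can be lowered for quadratic problems, in particular for enclosing balls of linearly moving points.
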